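\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\rho}{\varrho}
\newcommand{\inter}[2]{\left[#1\,.\,.\,#2\right)}

\title{Separated Fermi shells and $\alpha$-determinantal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A union of $m$ independent copies of a determinantal process is $\alpha$-determinantal, with $\alpha=-1/m$. Cunden, Majumdar and O'Connell obtained the union of $m$ sine processes from free fermions in a harmonic trap, by filling blocks of energy levels of suitable widths, taking the scaling limit at the centre of the trap, and then moving the blocks far apart. We give a short proof of their theorem, for even and odd $m$ at once. After the first limit the fermions fill $m$ intervals of momenta. If the bandwidth of a test function does not exceed the gaps between these intervals, the generating functional is a block diagonal determinant and factorises exactly. The second limit is then just the approximation of a test function by its Fej\'er means. The argument also gives an error bound for this limit, and shows that it holds only if all the gaps diverge.
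\end{abstract}

\section{Introduction}
\label{sec:intro}

A point process on $\R$ is called $\alpha$-determinantal with kernel $K$ if its correlation functions are
\begin{equation}
\rho_n(x_1,\dots,x_n)=\sum_{\sigma\in S_n}\alpha^{n-c(\sigma)}\prod_{i=1}^nK(x_i,x_{\sigma(i)}),\qquad n\geq1,
\end{equation}
where $c(\sigma)$ counts the cycles of $\sigma$. These sums go back to Vere-Jones~\cite{VJ}, and the processes to Shirai and Takahashi~\cite{ST}. Determinantal processes have $\alpha=-1$.

For $\alpha=-1/m$, one gets such a process as the union of $m$ independent determinantal processes with kernel $K/m$~\cite{HKPV,ST}. Indeed, the $n$-point function of the union is a sum of products of determinants, one product for each way of distributing $x_1,\dots,x_n$ among the $m$ copies. A permutation $\sigma$ occurs in $m^{c(\sigma)}$ of these products, each time with coefficient $(-1)^{n-c(\sigma)}m^{-n}$.

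Cunden, Majumdar and O'Connell~\cite{CMO} found that the union of $m$ sine processes is a double limit of excited states of free fermions in a harmonic potential. The fermions fill blocks of consecutive levels, of suitable widths. First the number of particles tends to infinity, and then the blocks are moved up and apart. Their proof, the only one we know of, expands the correlation functions over permutations and computes the weak limits of products of oscillating cosines, cycle by cycle. It treats one block first, then even $m$, and then, with a separate formula, odd $m$. Weak convergence of the processes is deduced through gap probabilities.

The purpose of this note is to replace these oscillatory limits by an exact identity. After the first limit, the kernel is the projection $P_F$ onto a set $F$ of momenta made of $m$ intervals of equal length, the \emph{Fermi shells}. In operator notation,
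\[
\E\prod_x\bigl(1-h(x)\bigr)=\det(1-P_FhP_F).
\]
If $\hat h$ vanishes outside $(-\delta,\delta)$, multiplication by $h$ changes momenta by less than $\delta$. So if the shells are at least $\delta$ apart, the operator $P_FhP_F$ is block diagonal and the determinant is a product over the shells, exactly as for independent processes. When $\delta\to\infty$, such functions $h$ approximate every test function, and the theorem follows.

We carry this out with finite determinants only. Two general facts about point processes are quoted; they are stated in Section~\ref{sec:setup}. The one input specific to the model is, as in~\cite{CMO}, the classical sine-kernel limit of the ground state, and we include a proof of it for completeness.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:shells} contains the factorisation, and Section~\ref{sec:block} identifies the shells of the trapped fermions. The Theorem is stated in Section~\ref{sec:sum}, where we also show that the divergence of the gaps is necessary.

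\paragraph{Some notation.} As in~\cite{CMO}, $\inter{a}{b}$ is the set of integers $k$ with $\lfloor a\rfloor\leq k<\lfloor b\rfloor$. We write $e(t)=\exp(2\pi\ii t)$ and $\hat g(p)=\int g(x)e(-px)\,\de x$. A \emph{test function} is an integrable function $g\colon\R\to[0,1]$.

\section{Trapped fermions and generating functionals}
\label{sec:setup}

The ingredients of the proof have a long history. Determinantal processes were introduced as models of fermions by Macchi~\cite{Macchi}, and processes with several Fermi shells were studied by Torquato, Scardicchio and Zachary~\cite{TSZ}. The picture of distant shells becoming independent is offered as a heuristic in~\cite[Section 5.2]{CMO}. The exchange of position and momentum that we use is a form of $\det(1-AB)=\det(1-BA)$. It is familiar from work on entanglement~\cite{CFGT,LYQ} and on hole probabilities~\cite{DLS}, and Katori and Shirai~\cite[Section 2.4]{KS} give a general version. Fredholm determinants on distant intervals are commonly compared with their block diagonal parts, as in Fahs and Krasovsky~\cite[Lemma 11]{FK}. For kernels of finite range the splitting is exact, which is why trigonometric polynomials define finitely dependent processes on $\mathbb Z$~\cite{Broman,LS}. Finally, Lagarias and Rodgers~\cite{LR} studied pairs of processes that agree on band-limited test functions, such as the continuous and discrete sine processes. Our contribution is to observe that the two processes compared in~\cite{CMO} form such a pair, and that this proves the theorem.

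The eigenfunctions of $-\partial_x^2+x^2/4$ are
\[
\psi_k(x)=\frac{(-1)^k}{(2\pi)^{1/4}\sqrt{k!}}\,e^{x^2/4}\,\partial_x^k\,e^{-x^2/2},\qquad k\geq0 .
\]
When fermions occupy a finite set $J$ of levels, their positions form the determinantal process with kernel $K_J(x,y)=\sum_{k\in J}\psi_k(x)\psi_k(y)$.

We describe a point process $X$ by its generating functional, defined on test functions by
\[
G_X(g)=\E\prod_{x\in X}\bigl(1-g(x)\bigr).
\]
The two facts that we quote are the following.
\begin{itemize}
\item[(i)] Point processes $X_k$ converge weakly to $X$ if and only if $G_{X_k}(g)\to G_X(g)$ for every continuous test function $g$ of compact support~\cite[Proposition 11.1.VIII]{DVJ}. In particular, $G_X$ determines the law of $X$.
\item[(ii)] A continuous kernel of an orthogonal projection in $L^2(\R)$ defines a determinantal process~\cite{Macchi},~\cite[Theorem 3]{Soshnikov}.
\end{itemize}

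The functional of a union of independent processes is the product of their functionals. For test functions $g$ and $h$ we have $|\prod(1-g(x))-\prod(1-h(x))|\leq\sum|g(x)-h(x)|$, so
\begin{equation}
|G_X(g)-G_X(h)|\leq\|g-h\|_1\qquad\text{if }\rho_1\leq1.
\label{eq:lip}
\end{equation}
If $\rho_n\leq C^n$ on the support of $g$, we may expand the product and get
\begin{equation}
G_X(g)=\sum_{n\geq0}\frac{(-1)^n}{n!}\int_{\R^n}\rho_n(x_1,\dots,x_n)\prod_{j=1}^ng(x_j)\,\de x,
\label{eq:series}
\end{equation}
the $n$-th term being at most $(C\|g\|_1)^n/n!$ in modulus. For a projection kernel, Hadamard's inequality gives $0\leq\rho_n\leq\prod_iK(x_i,x_i)$. Hence, by (i) and dominated convergence in~\eqref{eq:series}, if continuous projection kernels converge locally uniformly to another such kernel, their processes converge weakly.

\section{Fermi shells}
\label{sec:shells}

\subsection{One shell and the sine process}

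Let $F\subset\R$ be a finite union of bounded intervals. The projection onto the functions with Fourier transform supported in $F$ has kernel
\begin{equation}
k_F(x-y)=\int_Fe\bigl(p(x-y)\bigr)\,\de p .
\end{equation}
Denote its determinantal process by $X_F$, and the generating functional by $G_F$. The density of $X_F$ is the length of $F$.

Translating $F$ by $b$ multiplies the kernel by $e(bx)/e(by)$, which cancels in every determinant. Thus all intervals of length $1/m$ give the same process, the sine process of density $1/m$, with kernel
\[
\frac{\sin(\pi(x-y)/m)}{\pi(x-y)}=\frac1m\cdot\frac{\sin\pi\alpha(x-y)}{\pi\alpha(x-y)},\qquad\alpha=-\frac1m .
\]
Let $Y_m$ be the union of $m$ independent copies of it. As recalled in Section~\ref{sec:intro}, $Y_m$ is $\alpha$-determinantal with kernel $\frac{\sin\pi\alpha(x-y)}{\pi\alpha(x-y)}$. Its $n$-point function is a sum of $m^n$ terms in $[0,m^{-n}]$, so it is at most $1$, and by~\eqref{eq:series} the correlation functions determine the law.

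\subsection{Several shells, duality and factorisation}
\label{sec:several}

We start from the identity
\begin{equation}
\det_{1\leq i,j\leq n}e\bigl(p_i(x_i-x_j)\bigr)=\det_{1\leq i,j\leq n}e\bigl((p_j-p_i)x_j\bigr).
\label{eq:swap}
\end{equation}
It holds because both sides equal $e(p_1x_1+\dots+p_nx_n)\det e(-p_ix_j)$. Multiply by $\prod_jg(x_j)$ and integrate over $p\in F^n$ and $x\in\R^n$. On the left, $p_i$ appears only in row $i$, so integrating first in $p$ gives $\det k_F(x_i-x_j)$. On the right, $x_j$ appears only in column $j$, so integrating first in $x$ gives $\det\hat g(p_i-p_j)$. Therefore~\eqref{eq:series} becomes, term by term,
\begin{equation}
G_F(g)=\sum_{n\geq0}\frac{(-1)^n}{n!}\int_{F^n}\det_{1\leq i,j\leq n}\hat g(p_i-p_j)\,\de p .
\label{eq:dual}
\end{equation}

Now let $h$ be a test function with $\hat h(p)=0$ for $|p|\geq\delta>0$, and let the sets $A$ and $A'$ be at distance at least $\delta$. For $p_1,\dots,p_n\in A\cup A'$, the matrix $\hat h(p_i-p_j)$ is block diagonal, with one block for the $p_i$ in $A$ and one for those in $A'$. So the integrals $d_n(F)=\int_{F^n}\det\hat h(p_i-p_j)\,\de p$, with $d_0=1$, satisfy $d_n(A\cup A')=\sum_l\binom nl d_l(A)d_{n-l}(A')$. By~\eqref{eq:dual}, this says
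\begin{equation}
G_{A\cup A'}(h)=G_A(h)\,G_{A'}(h).
\label{eq:factor}
\end{equation}
Suppose that $F$ consists of $m$ intervals of length $1/m$, at mutual distances at least $\delta$. Splitting off one interval at a time, we obtain
\begin{equation}
G_F(h)=G_{Y_m}(h).
\label{eq:exact}
\end{equation}

For an arbitrary test function $g$, take $h=g*\varphi_\delta$, where
\[
\varphi_\delta(x)=\delta\left(\frac{\sin\pi\delta x}{\pi\delta x}\right)^2,\qquad\hat\varphi_\delta(p)=\left(1-\frac{|p|}{\delta}\right)_+,
\]
is the Fej\'er kernel. As $\varphi_\delta$ is a probability density, $h$ is again a test function, and~\eqref{eq:exact} applies to it. Both $X_F$ and $Y_m$ have density one, so~\eqref{eq:lip} gives
\begin{equation}
|G_F(g)-G_{Y_m}(g)|\leq2\,\|g-g*\varphi_\delta\|_1 .
\label{eq:bound}
\end{equation}
The right side tends to zero as $\delta\to\infty$, because $\varphi_\delta(x)=\delta\varphi_1(\delta x)$ is an approximate identity. By (i), \emph{$X_F$ converges weakly to $Y_m$ as $\delta\to\infty$.}

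\section{The shells of a block projection process}
\label{sec:block}

It remains to find $F$ for the states considered in~\cite{CMO}. Their sets of levels are
\begin{equation}
J=\bigcup_{j=0}^{B-1}\inter{a_j^2M}{(a_j+r_j)^2M},\qquad a_j+r_j\leq a_{j+1},
\label{eq:J}
\end{equation}
where, for a fixed $r>0$, the parameters are of one of two types:
\[
\begin{array}{llll}
\text{even type:}&a_0>0,&r_0=r_1=\dots=r_{B-1}=r,&m=2B;\\[2pt]
\text{odd type:}&a_0=0,&2r_0=r_1=\dots=r_{B-1}=r,&m=2B-1.
\end{array}
\]
In both cases $R=\sum_jr_j$ equals $mr/2$.

The kernel of the ground state is that of the GUE, and it is classical that
\begin{equation}
\lim_{N\to\infty}\frac1{\sqrt N}K_{\inter0N}\left(\frac x{\sqrt N},\frac y{\sqrt N}\right)=\frac{\sin(x-y)}{\pi(x-y)}
\label{eq:sine}
\end{equation}
locally uniformly (see~\cite[Lemma 3.5.1]{AGZ}, or Section~\ref{sec:ground} below). Following~\cite{CMO}, write each block as the difference of two ground states. At $x=y=0$, \eqref{eq:sine} then gives $\rho_1(0)=K_J(0,0)\sim R\sqrt M/\pi$. On this scale, for each $c\geq0$, \eqref{eq:sine} reads
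\[
\lim_{M\to\infty}\frac1{\rho_1(0)}K_{\inter0{c^2M}}\left(\frac x{\rho_1(0)},\frac y{\rho_1(0)}\right)=\frac{\sin(\pi c(x-y)/R)}{\pi(x-y)}=\int_{mr|p|<c}e\bigl(p(x-y)\bigr)\,\de p .
\]
Taking differences and summing over the blocks, we get, locally uniformly,
\begin{equation}
\lim_{M\to\infty}\frac1{\rho_1(0)}K_J\left(\frac x{\rho_1(0)},\frac y{\rho_1(0)}\right)=k_F(x-y),\qquad
F=\bigcup_{j=0}^{B-1}\{p:a_j\leq mr|p|<a_j+r_j\}.
\label{eq:F}
\end{equation}
By the last sentence of Section~\ref{sec:setup}, the rescaled process converges weakly to $X_F$.

A block with $a_j>0$ contributes two intervals of length $1/m$ to $F$. The lowest block of the odd type contributes the single interval $|p|<1/(2m)$. So $F$ consists of $m$ intervals of length $1/m$, and Section~\ref{sec:several} applies. The gaps between consecutive intervals are $(a_j-a_{j-1}-r_{j-1})/(mr)$ and, in the even type, $2a_0/(mr)$. The smallest gap $\delta$ thus tends to infinity exactly when
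\begin{equation}
a_j-a_{j-1}\to\infty\quad(1\leq j<B),\qquad\text{and, in the even type,}\quad a_0\to\infty .
\label{eq:gaps}
\end{equation}
(For $m=1$ there is no gap, and $X_F=Y_1$ already.) This completes the proof.

\section{Summary and remarks}
\label{sec:sum}

We have proved the theorem of Cunden, Majumdar and O'Connell, together with an error bound.

\begin{thm}
Fix $B\geq1$ and $r>0$. Let $J$ be as in~\eqref{eq:J}, of even type $(m=2B)$ or of odd type $(m=2B-1)$, and put $\alpha=-1/m$. As $M\to\infty$, the determinantal process with kernel $\rho_1(0)^{-1}K_J\bigl(x/\rho_1(0),y/\rho_1(0)\bigr)$ converges weakly to $X_F$, with $F$ as in~\eqref{eq:F}. When the $a_j$ then tend to infinity as in~\eqref{eq:gaps}, $X_F$ converges weakly to the $\alpha$-determinantal process with kernel $\frac{\sin\pi\alpha(x-y)}{\pi\alpha(x-y)}$, which is the union $Y_m$ of $m$ independent sine processes of density $1/m$. Whenever all gaps of $F$ are at least $\delta>0$, the bound~\eqref{eq:bound} holds for every test function $g$.
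\end{thm}

In~\cite{CMO} the second limit is written $a_i\to\infty$, with the parameters sent to infinity independently. Condition~\eqref{eq:gaps} makes this precise. It loses nothing, since we show next that the conclusion fails without it. One may also send $a_{B-1},a_{B-2},\dots$ to infinity one after another. The argument of Section~\ref{sec:several} then applies at each stage, with the shells that have not yet moved kept together as the set $A$ in~\eqref{eq:factor}.

\subsection{Pair statistics and the gap condition}

Let $m\geq2$, let $I_1,\dots,I_m$ be the shells, and let $\delta\geq0$ be the smallest gap. Fix a nonzero continuous test function $g$ of compact support, and let $T(X)$ be the sum of $g(x)g(y)$ over ordered pairs of distinct points of $X$. The term $n=2$ of~\eqref{eq:dual}, applied to $F$ and to each shell, gives
\[
\E\,T(Y_m)-\E\,T(X_F)=\sum_{s\neq t}\int_{I_s}\int_{I_t}|\hat g(p-q)|^2\,\de p\,\de q\geq\int_0^{1/m}\!\!\int_0^{1/m}|\hat g(\delta+u+v)|^2\,\de u\,\de v .
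\]
Since $\hat g$ is entire and not identically zero, the right side is a strictly positive continuous function of $\delta\geq0$.

Suppose that $X_F\to Y_m$ weakly along a sequence of parameters. The statistic $T=(\sum g)^2-\sum g^2$ is continuous in the configuration, and $\E\,T(X_F)^2$ is bounded because $\rho_n\leq1$. So the left side tends to zero, which forces $\delta\to\infty$. Hence~\eqref{eq:gaps} is necessary as well as sufficient.

\subsection{An identity in law, and the correlation functions}

Move every point of a process by an independent displacement with density $\varphi_\delta$. This changes the generating functional from $G(g)$ to $G(g*\varphi_\delta)$. So~\eqref{eq:exact} has a probabilistic meaning: \emph{if all gaps are at least $\delta>0$, then $X_F$ and $Y_m$ have the same law after these displacements.}

The displacements convolve the $n$-point function with $\varphi_\delta^{\otimes n}$. Therefore $\rho_n^{X_F}-\rho_n^{Y_m}$ integrates to zero against $f*\varphi_\delta^{\otimes n}$, for every $f\in L^1(\R^n)$. Both correlation functions take values in $[0,1]$, so
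\[
\left|\int_{\R^n}\bigl(\rho_n^{X_F}-\rho_n^{Y_m}\bigr)f\,\de x\right|\leq\|f-f*\varphi_\delta^{\otimes n}\|_1\longrightarrow0\qquad(\delta\to\infty).
\]
Together with~\eqref{eq:F}, this recovers the weak convergence of the correlation functions obtained in~\cite{CMO}.

\subsection{The sine-kernel limit of the ground state}
\label{sec:ground}

For completeness we derive~\eqref{eq:sine}, by the classical method of Liouville and Steklov~\cite[Chapter 8]{Szego}. Put $z(x)=N^{1/4}(\psi_{N-1}+\ii\psi_N)(x/\sqrt N)$. The ladder relations
\[
\psi_N'=\sqrt N\psi_{N-1}-\tfrac x2\psi_N,\qquad\psi_{N-1}'=-\sqrt N\psi_N+\tfrac x2\psi_{N-1}
\]
give $z'=\ii z+x\bar z/(2N)$. With $l=\lfloor N/2\rfloor$, Wallis' formula gives $|z(0)|^2=\sqrt{N/(2\pi)}\binom{2l}l4^{-l}\to1/\pi$. The function $w(x)=e^{-\ii x}z(x)$ satisfies $|w'|=|xw|/(2N)$, so by Gronwall's inequality $w=O(1)$ and $w'=O(1/N)$ on compact sets. By the Christoffel--Darboux formula, the rescaled kernel in~\eqref{eq:sine} equals
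\[
\frac{\operatorname{Im}\bigl(z(x)\overline{z(y)}\bigr)}{x-y}=\frac{\operatorname{Im}\bigl(e^{\ii(x-y)}w(x)\overline{w(y)}\bigr)}{x-y}=|w(y)|^2\,\frac{\sin(x-y)}{x-y}+O(1/N),
\]
where we used $w(x)=w(y)+O(|x-y|/N)$. Since $|w(y)|^2\to1/\pi$ locally uniformly, \eqref{eq:sine} follows.

\begin{thebibliography}{99}

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{Broman} E. I. Broman, One-dependent trigonometric determinantal processes are two-block-factors, arXiv:math/0503654.

\bibitem{CFGT} J. A. Carrasco, F. Finkel, A. Gonz\'alez-L\'opez and P. Tempesta, A duality principle for the multi-block entanglement entropy of free fermion systems, arXiv:1701.05355.

\bibitem{CMO} F. D. Cunden, S. N. Majumdar and N. O'Connell, Free fermions and $\alpha$-determinantal processes, \emph{J. Phys. A} \textbf{52} (2019), 165202; arXiv:1811.11556.

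\bibitem{DVJ} D. J. Daley and D. Vere-Jones, \emph{An Introduction to the Theory of Point Processes}, Vol.~II, 2nd ed., Springer, 2008.

\bibitem{DLS} G. Del Vecchio Del Vecchio, P. Le Doussal and G. Schehr, A transition in the hole probability at finite temperature for free fermions in $d$ dimensions, arXiv:2605.05431.

\bibitem{FK} B. Fahs and I. Krasovsky, Sine-kernel determinant on two large intervals, arXiv:2003.08136.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, Determinantal processes and independence, \emph{Probab. Surv.} \textbf{3} (2006), 206--229.

\bibitem{KS} M. Katori and T. Shirai, Partial isometries, duality, and determinantal point processes, arXiv:1903.04945.

\bibitem{LR} J. C. Lagarias and B. Rodgers, Band-limited mimicry of point processes by point processes supported on a lattice, arXiv:1907.03391.

\bibitem{LYQ} C. H. Lee, P. Ye and X.-L. Qi, Position-momentum duality in the entanglement spectrum of free fermions, arXiv:1403.1039.

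\bibitem{LS} R. Lyons and J. E. Steif, Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination, \emph{Duke Math. J.} \textbf{120} (2003), 515--575.

\bibitem{Macchi} O. Macchi, The coincidence approach to stochastic point processes, \emph{Adv. Appl. Probab.} \textbf{7} (1975), 83--122.

\bibitem{ST} T. Shirai and Y. Takahashi, Random point fields associated with certain Fredholm determinants I: fermion, Poisson and boson point processes, \emph{J. Funct. Anal.} \textbf{205} (2003), 414--463.

\bibitem{Soshnikov} A. Soshnikov, Determinantal random point fields, \emph{Russian Math. Surveys} \textbf{55} (2000), 923--975.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{TSZ} S. Torquato, A. Scardicchio and C. E. Zachary, Point processes in arbitrary dimension from fermionic gases, random matrix theory, and number theory, \emph{J. Stat. Mech.} (2008), P11019.

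\bibitem{VJ} D. Vere-Jones, A generalization of permanents and determinants, \emph{Linear Algebra Appl.} \textbf{111} (1988), 119--124.

\end{thebibliography}

\end{document}
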